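# The Posterior distribution of the Likelihood Ratio as a conservative p-value for convex cone alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1974 Dempster observed that the Posterior distribution of the Likelihood Ratio (PLR) reproduces the p-value for a Gaussian mean under a uniform prior. In 2014 Smith and Ferrari extended this identity to invariant models with a right Haar prior. Their frame requires the alternative to fill the whole group. Here we ask what remains when the alternative is a convex cone with vertex at the null value, and the Haar prior is truncated to that cone. For a Gaussian mean, we prove that the identity becomes a stochastic inequality. In particular, one minus the PLR with inner threshold 1 is a valid finite-sample p-value, for every convex cone, in every dimension and at every level. It is exact only for linear subspaces. To our knowledge, the half-line was the only other case known.

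The result extends to linear models with nuisance means, unknown scale and spherical unimodal errors. Both geometric assumptions matter. Without convexity, the type I error can be asymptotically at least 3/2 times the nominal level. If the null value is not at the vertex, the error can tend to one with the dimension.

## 1. Introduction

### 1.1. Classical tests against a one-sided alternative

In many tests, the possible departures from the null hypothesis are restricted in advance: intensities are nonnegative, or a response increases with the dose. The hypotheses on the parameter $\theta$ of the data model $p(x|\theta)$ are then

$$
\mathrm H_0:\ \theta=\theta_0\qquad\qquad \mathrm H_1:\ \theta\in\theta_0+C, \tag{1}
$$

where $C$ is a closed convex cone.

The frequentist solution goes back to Bartholomew (1959) and uses the Generalized Likelihood Ratio. For a Gaussian mean, the null distribution of the associated deviance is a mixture of chi-squared laws (Shapiro, 1988). The weights depend on $C$ and usually have to be simulated. We call a statistic $Q$ a *valid p-value* if $\Pr(Q\le\alpha\mid\theta_0)\le\alpha$ for all $\alpha\in(0,1)$, and *exact* if equality always holds.

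On the Bayesian side, the simplest prior is the uniform measure on $\theta_0+C$. It is improper, so it leaves the Bayes factor undetermined. In the Gaussian model its posterior is proper.

### 1.2. Posterior distribution of the Likelihood Ratio (PLR)

The statistic of Dempster (1974) needs only that posterior:

$$
\mathrm{PLR}(x,\zeta)=\Pr\big(\mathrm{LR}(x,\theta)\le\zeta\ \big|\ x\big),\qquad \mathrm{LR}(x,\theta)=\frac{p(x|\theta_0)}{p(x|\theta)} .
$$

One fixes the inner threshold $\zeta$ and rejects $\mathrm H_0$ when the PLR is close to 1. Aitkin (1997) handles nuisance parameters by giving them the same value in both likelihoods and integrating over their posterior.

Smith and Ferrari (2014) study models invariant under a group that can be identified with the parameter space and with the range of a sufficient statistic. Under the right Haar prior, they express the PLR as a sampling probability under $\theta_0$, for every $\zeta$. For $X\sim\mathcal N(\theta,I_d)$ and the uniform prior on $\mathbb R^d$, their identity reads

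$$
\mathrm{PLR}(x,\zeta)=F_d\big(|x-\theta_0|^2+2\log\zeta\big), \tag{2}
$$

where $F_d$ is the $\chi^2_d$ distribution function. Thus $1-\mathrm{PLR}(X,1)$ is an exact p-value.

### 1.3. Question addressed here

Smith and Ferrari illustrate the PLR with the detection of extra-solar planets. Such a problem is one-sided, because a planet cannot have negative brightness. Their theorem does not cover (1) unless $C$ is a subspace: the translations by elements of $C$ form only a semigroup. The problem is invariant under dilations about $\theta_0$, but these fix the null value, a situation their assumptions exclude.

We therefore ask: **does the PLR still control the type I error when the Haar prior is truncated to a convex cone?**

Section 2 answers positively for Gaussian means and for spherical linear models. Section 3 measures how conservative the PLR is at small levels and shows that the two geometric assumptions cannot be dropped. Section 4 concludes. The proofs are in the appendices.

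## 2. Inequality between the PLR and a frequentist p-value

### 2.1. Previous reconciliations under constraints

Casella and Berger (1987) reconciled the p-value with $\Pr(\mathrm H_0|x)$ for a one-sided hypothesis on a scalar location. That agreement does not survive in several dimensions. Kaplan and Zhuo (2018) show that the test based on $\Pr(\mathrm H_0|x)$ has the nominal size when the null is a half-space, but exceeds it when the null is cut out by several linear inequalities.

The closest results concern highest posterior density (HPD) intervals for a scalar parameter bounded below. Roe and Woodroofe (2000) and Zhang and Woodroofe (2003) treated a normal mean. Marchand and Strawderman (2006) treated truncated right Haar priors with a symmetric unimodal pivot. They proved that the interval of credibility $1-\alpha$ covers the boundary value with probability $1/(1+\alpha)$. In our terms, the PLR test with $\zeta=1$ has size $\alpha/(1+\alpha)$ on the half-line. Marchand et al. (2008) and Marchand and Strawderman (2013) improved and extended the coverage bounds at other parameter values.

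These arguments use explicit interval endpoints and concern a single scalar constraint. We know of no corresponding bound for a general cone.

### 2.2. New reconciliation result

We begin with a known covariance. The uniform prior on a cone always means Lebesgue measure on its linear span, restricted to the cone.

**Theorem 1.** *Let $X\sim\mathcal N(\theta,\Sigma)$, with $\Sigma$ known and positive definite. Consider the test (1), and assume that*

1. *$C$ is a closed convex cone whose linear span has dimension $d\ge1$;*
2. *the prior is uniform on $\theta_0+C$;*
3. *$\zeta>0$, with $\zeta\le1$ if $d=1$.*

*Then, for every $\alpha\in(0,1)$,*

$$
\Pr\big(\mathrm{PLR}(X,\zeta)\ge1-\alpha\ \big|\ \theta_0\big)\ \le\ 1-F_d\big(F_d^{-1}(1-\alpha)-2\log\zeta\big). \tag{3}
$$

By (2), the right side is the rejection probability when $C$ is replaced by its span. So truncating the Haar prior to a convex cone makes the PLR stochastically smaller under $\mathrm H_0$.

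Theorem 1 follows from a more general statement, Theorem 2, which also covers Student noise and is proved in Appendix 2. The deduction of Theorem 1 and of the next two corollaries is in Appendix 3.

At $\zeta=1$ the bound no longer depends on the dimension.

**Corollary 1.** *In the model of Theorem 1, $1-\mathrm{PLR}(X,1)$ is a valid p-value:*

$$
\Pr\big(\mathrm{PLR}(X,1)\ge1-\alpha\ \big|\ \theta_0\big)\le\alpha .
$$

*For each $\alpha\in(0,1)$, equality holds if and only if $C$ is a linear subspace.*

Nuisance parameters can be added in Aitkin's way. Once the scale is unknown, normality is no longer needed.

**Corollary 2.** *Let $Y=\eta+\theta+\sigma e\in\mathbb R^n$, with $\sigma>0$ unknown. Assume that*

1. *$\eta$ is unknown in a linear subspace $L$;*
2. *$\theta$ lies in a closed convex cone $C\subset L^\perp$ whose span has dimension $d\ge1$, and $n-\dim L-d\ge1$;*
3. *$e$ has density $q(|e|)$, with $q$ positive and strictly decreasing;*
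4. *the prior is $\mathbf 1_C(\theta)\,d\theta\,d\eta\,d\sigma/\sigma$.*

*Put $\mathrm{PLR}(y,1)=\Pr\big(p(y|0,\eta,\sigma)\le p(y|\theta,\eta,\sigma)\mid y\big)$. Then, for all $\eta$, $\sigma$ and $\alpha\in(0,1)$,*

$$
\Pr\big(\mathrm{PLR}(Y,1)\ge1-\alpha\ \big|\ \theta=0,\eta,\sigma\big)\le\alpha ,
$$

*with equality if and only if $C$ is a linear subspace.*

These inequalities compare distributions, and cannot be obtained by bounding the PLR by (2) for each dataset. On the half-line, with $\theta_0=0$, unit variance and $x>0$,

$$
\mathrm{PLR}(x,1)=\frac{2\Phi(x)-1}{\Phi(x)},
$$

where $\Phi$ is the standard normal distribution function. This is larger than the unrestricted value $2\Phi(x)-1$.

The proof has three steps. Since $C+C\subset C$, the Brunn–Minkowski inequality bounds the posterior spread from below in terms of a single number, the marginal density of the data. A one-dimensional comparison then shows that the PLR can reject only where the unrestricted p-value lies below an affine function of that density. Finally, dilation invariance makes the marginal density solve an elliptic equation, which bounds the probability of this event.

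### 2.3. Examples and perspective

*Detection.* Suppose a Gaussian image contains known templates with unknown nonnegative amplitudes. The possible signals form a convex cone, whatever the correlations between the templates. Under the uniform prior on this cone, the posterior probability that the signal fits worse than no signal is a valid p-value. When the span has dimension 2, the bound (3) equals $\alpha\zeta$ for $\zeta\le1$. The rule $\mathrm{PLR}(x,0.1)\ge0.9$ then has false alarm probability at most $0.01$.

*Shape constraints.* To test equality of several means against $\mu_1\le\dots\le\mu_k$, apply Corollary 2 with $L$ the constant vectors and $C$ the centred ordered mean vectors. Unequal group sizes and partial orders are allowed. With replicated design points, the same corollary covers linearity against convexity of a regression function. Theorem 1 also applies to nonpolyhedral cones, such as the positive semidefinite matrices.

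In these examples the test needs only the posterior, with no calibration specific to the cone. Some assumption on the noise is necessary, however. For exponential noise on the half-line, the PLR with $\zeta=1$ equals 1 almost surely under the null (see Example 1 of Marchand and Strawderman, 2006).

### 2.4. Connection to other Bayesian and frequentist reconciliations

Under a uniform prior, $\mathrm{PLR}(x,1)$ is the posterior content of the smallest HPD region containing $\theta_0$. Corollary 1 therefore says that **the HPD region of credibility $1-\alpha$ covers the vertex of a convex cone with probability at least $1-\alpha$**. This is a one-sided counterpart of the theorem of Stein (1965) on invariant credible regions. It also calibrates the significance test of Pereira and Stern (1999), whose measure of evidence here is $1-\mathrm{PLR}(x,1)$.

Smith and Ferrari recall that the posterior moments of the LR are the fractional Bayes factors of O'Hagan (1995):

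$$
\mathrm{FBF}_b(x)=\mathsf E\big[\mathrm{LR}(x,\theta)^{1-b}\mid x\big].
$$

These obey a parallel and simpler inequality, proved in Appendix 4.

**Remark 1.** *In the model of Theorem 1, $\mathsf E[1/\mathrm{FBF}_b(X)\mid\theta_0]\le1$ for every $b\in(0,1)$.*

## 3. Sharpness and limits of the reconciliation

In this section $X\sim\mathcal N(\theta,I_d)$ and the prior is uniform on a cone $C$ with vertex 0. Both propositions are proved in Appendix 5.

### 3.1. Small levels and the role of convexity

Let $U$ and $V$ be uniform on the unit sphere, and define

$$
w(u)=\Pr(u+V\in C),\qquad \kappa(C)=\mathsf E\left[\frac{\mathbf 1_C(U)}{w(U)}\right],
$$

with $0/0=0$.

**Proposition 1.** *Let $d\ge2$ and $\theta_0=0$. Let $C$ be a closed cone, not necessarily convex, with nonempty interior and a boundary of measure zero. Then*

$$
\liminf_{\alpha\to0}\ \alpha^{-1}\Pr\big(\mathrm{PLR}(X,1)\ge1-\alpha\mid\theta_0\big)\ \ge\ \kappa(C)>0 .
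$$

*If $C$ is convex, the limit exists and equals $\kappa(C)$.*

For a fixed convex cone, the PLR is thus conservative only by a constant factor in the tail. For a half-space, $w(U)$ is uniform on $(0,1)$, and $U\in C$ exactly when $w(U)\ge1/2$. Hence $\kappa=\log2$ in every dimension $d\ge2$.

In the plane, the direction of $u+V$ is uniform on the half-circle centred at $u$. Let $C$ be the union of three sectors of opening $\gamma<\pi/6$, with axes $2\pi/3$ apart. For $u\in C$, that half-circle contains the sector of $u$ and misses the other two. Therefore

$$
\kappa(C)=\frac{3\gamma/(2\pi)}{\gamma/\pi}=\frac32 .
$$

Corollary 1 is thus false without convexity.

### 3.2. A null value away from the vertex

On the half-line, the type I error is at most $3\alpha/2$ at every null value (Marchand et al., 2008). No such bound holds uniformly in the dimension.

**Proposition 2.** *There is a $\mu>0$ with the following property. Take the uniform prior on $[0,\infty)^d$ and $\theta_0=(\mu,\dots,\mu)$. For every $\zeta>0$, $\mathrm{PLR}(X,\zeta)\to1$ in probability under $\theta_0$ as $d\to\infty$.*

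With this prior, an HPD region of fixed credibility covers the origin with at least its nominal probability. At the same time, its coverage at $(\mu,\dots,\mu)$ tends to zero.

## 4. Concluding discussion

In the invariant frame, the agreement between the PLR and a p-value comes from a change of variables that preserves a Haar measure. For a convex cone, the group becomes a semigroup, and preservation of volume is replaced by the Brunn–Minkowski inequality. Exactness is lost, but control of the type I error remains, with no correction for the dimension or the shape of the cone.

We have made no claim about optimal power. We also do not know whether a universal multiple of $\alpha$ bounds the size for all nonconvex cones with nonempty interior.

## Appendix 1: Notation and volume growth in a convex cone

Fix $d\ge1$, $\alpha\in(0,1)$ and $\nu\in(0,\infty]$, and put $\varepsilon=1/\nu$. For $r\ge0$, let $f(r)$ be proportional to $(1+r^2/\nu)^{-(d+\nu)/2}$, or to $e^{-r^2/2}$ if $\nu=\infty$. Normalize it by $\int_0^\infty r^{d-1}f(r)\,dr=1$. In both cases

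$$
\frac{f'(r)}{f(r)}=-\frac{(1+d\varepsilon)\,r}{1+\varepsilon r^2}. \tag{4}
$$

Let $X$ have density proportional to $f(|x|)$ on $\mathbb R^d$. Write $S(t)=\Pr(|X|>t)$, and define $t_0$ by $S(t_0)=\alpha$.

Let $C\subset\mathbb R^d$ be a closed convex cone with nonempty interior. The posterior $\Pi_x$ has density proportional to $f(|\theta-x|)\mathbf 1_C(\theta)$. The normalized marginal density is

$$
M(x)=\frac{\int_C f(|\theta-x|)\,d\theta}{\int_C f(|\theta|)\,d\theta}.
$$

It is smooth, with $M(0)=1$ and $0<M\le1/\Pr(X\in C)$.

The Brunn–Minkowski inequality (see Gardner, 2002) states that nonempty compact sets $K,K'\subset\mathbb R^d$ satisfy

$$
\mathrm{vol}(K+K')^{1/d}\ge\mathrm{vol}(K)^{1/d}+\mathrm{vol}(K')^{1/d}.
$$

For fixed $x$, with $B(x,r)$ the closed ball, put

$$
g(r)=\left(\frac{\mathrm{vol}(C\cap B(x,r))}{\mathrm{vol}(C\cap B(0,1))}\right)^{1/d}.
$$

Since $C+C\subset C$, the sum of $C\cap B(x,r)$ and $C\cap B(0,r')$ lies in $C\cap B(x,r+r')$. Hence

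$$
g(r+r')\ge g(r)+r'\qquad\text{whenever } g(r)>0,\ r'\ge0. \tag{5}
$$

In particular, the continuous function $g$ is strictly increasing where it is positive. There is therefore a unique *credible radius* $\rho(x)>0$ such that

$$
\Pi_x\big(|\theta-x|>\rho(x)\big)=\alpha .
$$

If $C=\mathbb R^d$, then $\rho\equiv t_0$.

## Appendix 2: General theorem and its proof

**Theorem 2.** *In the setting of Appendix 1, let $s\in\mathbb R$ and assume one of the following:*

* *(a) $s=0$;*
* *(b) $\nu=\infty$, and either $s\ge0$ or $d\ge2$.*

*Then*

$$
\Pr\big(|X|^2\ge\rho(X)^2+s\big)\ \le\ \Pr\big(|X|^2\ge t_0^2+s\big).
$$

*If $s=0$ and $C\ne\mathbb R^d$, the inequality is strict.*

We compare the posterior law of $|\theta-x|$ with the laws that correspond to equality in (5). For $\delta,r,t\in\mathbb R$, put

$$
k_\delta(r)=(r+\delta)^{d-1}f(r_+)\,\mathbf 1\{r>-\delta\},\qquad H(t,\delta)=\int_t^\infty k_\delta(r)\,dr,\qquad Z(\delta)=\int_{\mathbb R}k_\delta(r)\,dr .
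$$

The function $Z$ is $C^1$, with $Z'>0$ and $Z(0)=1$, and it maps $\mathbb R$ onto $(0,\infty)$. Define $t(\delta)>-\delta$ by

$$
H(t(\delta),\delta)=\alpha Z(\delta). \tag{6}
$$

Thus $t(\delta)$ is the upper $\alpha$-quantile of the density $k_\delta/Z(\delta)$, and $t(0)=t_0$.

**Lemma 1.** *If $Z(\delta)=M(x)$, then $\rho(x)\ge t(\delta)$.*

*Proof.* Put $t=\rho(x)$, so that $g(t)>0$, and put $\delta_1=g(t)-t$. By (5),

$$
g(r)\ge r+\delta_1\quad(r\ge t),\qquad g(r)\le(r+\delta_1)_+\quad(0\le r\le t). \tag{7}
$$

Split $M(x)=I+O$ according to whether $|\theta-x|\le t$ or $|\theta-x|>t$. Since $f(u)=\int_u^\infty|f'(r)|\,dr$, Fubini's theorem gives

$$
I=\frac1d\int_0^\infty g(\min(r,t))^d\,|f'(r)|\,dr,\qquad O=\frac1d\int_t^\infty\big(g(r)^d-g(t)^d\big)|f'(r)|\,dr .
$$

If $g(r)$ is replaced by $(r+\delta_1)_+$, these two integrals become $Z(\delta_1)-H(t,\delta_1)$ and $H(t,\delta_1)$. By (7),

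$$
I\le Z(\delta_1)-H(t,\delta_1),\qquad O\ge H(t,\delta_1).
$$

Suppose first that $\delta_1\ge\delta$. Then $k_{\delta_1}\ge k_\delta$, so

$$
\alpha=\frac O{Z(\delta)}\ge\frac{H(t,\delta)}{Z(\delta)} .
$$

Suppose instead that $\delta_1<\delta$. Then $k_{\delta_1}/k_\delta$ is nondecreasing on $(-\delta,\infty)$, so the law with density $k_{\delta_1}/Z(\delta_1)$ is the stochastically larger one. Hence

$$
\alpha=\frac O{I+O}\ge\frac{H(t,\delta_1)}{Z(\delta_1)}\ge\frac{H(t,\delta)}{Z(\delta)} .
$$

In both cases $t\ge t(\delta)$. ∎

Define the nonincreasing function $A(t)=\Pr(|X|^2\ge t_+^2+s)$.

**Lemma 2.** *Under (a) or (b), there is a $\beta\ge0$ such that*

$$
A(t(\delta))\le A(t_0)+\beta\,\big(Z(\delta)-1\big)\qquad\text{for all }\delta\in\mathbb R .
$$

*If $s=0$ and $d\ge2$, one can take $\beta<\alpha$.*

*Proof.* **Step 1: the derivative.** The function $A$ is locally Lipschitz, and $-A'(t)=f(t_+)\,\omega(t)$ almost everywhere. Here $\omega(t)=0$ unless $t>0$ and $t^2+s>0$, in which case

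$$
\omega(t)=t^{d-1}\ \text{ under (a)},\qquad \omega(t)=e^{-s/2}\,t\,(t^2+s)^{(d-2)/2}\ \text{ under (b)}.
$$

The conditions in (b) ensure that $\omega$ is nondecreasing.

Let $Y_\delta$ have density proportional to $y^{d-1}f((y-\delta)_+)$ on $(0,\infty)$. Its upper $\alpha$-quantile is $y(\delta)=t(\delta)+\delta$. Put

$$
\Lambda(\delta)=\frac{\partial_2H(t(\delta),\delta)}{Z'(\delta)},
$$

where $\partial_2$ is the derivative in the second argument. If $d=1$, then $\Lambda=0$. If $d\ge2$, differentiating $k_\delta$ in $\delta$ gives

$$
\Lambda(\delta)=\frac{\mathsf E\big[Y_\delta^{-1}\mathbf 1\{Y_\delta>y(\delta)\}\big]}{\mathsf E\big[Y_\delta^{-1}\big]}\in(0,\alpha).
$$

By the implicit function theorem applied to (6), $t(\delta)$ is $C^1$ and

$$
-y(\delta)^{d-1}f(t(\delta)_+)\,t'(\delta)=\big(\alpha-\Lambda(\delta)\big)Z'(\delta).
$$

So $t'<0$, and for almost every $\delta$,

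$$
\frac d{d\delta}A(t(\delta))=\big(\alpha-\Lambda(\delta)\big)\,J(\delta)\,Z'(\delta),\qquad J(\delta)=\frac{\omega(t(\delta))}{y(\delta)^{d-1}}. \tag{8}
$$

We show that each of the nonnegative factors $J$ and $\alpha-\Lambda$ is at most its value at 0 when $\delta>0$, and at least that value when $\delta<0$.

**Step 2: the factor $J$.** Under (a), this follows from $J(0)=1$ and $y(\delta)=t(\delta)+\delta$.

Under (b), the densities of $Y_\delta$ have a monotone likelihood ratio, because $y\mapsto y_+^2$ is convex. So $y(\delta)$ is nondecreasing. Since $\omega(t(\delta))$ is nonincreasing, so is $J$.

**Step 3: the factor $\alpha-\Lambda$.** We may assume $d\ge2$. We use the sign-change method of Karlin and Novikoff (1963). For a continuous integrable variable $W$ with lower $\alpha$-quantile $w_\alpha$,

$$
\mathsf E\big[W\mathbf 1\{W<w_\alpha\}\big]=\max_c\ \big\{\alpha c-\mathsf E(c-W)_+\big\}. \tag{9}
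$$

Fix $\delta\neq0$. Choose $b>0$ so that $W=1/Y_\delta$ and $W'=b/Y_0$ have the same mean. Divided by this mean, the left side of (9) is $\Lambda(\delta)$ for $W$ and $\Lambda(0)$ for $W'$.

The ratio of the density of $Y_\delta$ to that of $Y_0/b$ is proportional to $f((y-\delta)_+)/f(by)$. By (4), its logarithmic derivative is positive for $0<y\le\delta$. For $y>\delta_+$ it has the sign of

$$
\frac{b^2y}{1+\varepsilon b^2y^2}-\frac{y-\delta}{1+\varepsilon(y-\delta)^2}.
$$

After clearing denominators and dividing by $y$, this is the sign of

$$
b^2-1+\delta\left(\frac1y-\varepsilon b^2(y-\delta)\right).
$$

The last expression decreases in $y$ if $\delta>0$, and increases if $\delta<0$.

Let $\delta>0$. The density ratio first increases and then possibly decreases. So the density of $W$ exceeds that of $W'$ exactly on an interval $(w_1,w_2)$. Fix $c$ and put $\psi(w)=(c-w)_+$. Let $\ell$ be the affine function that agrees with $\psi$ at $w_1$ and $w_2$, or the constant $\psi(w_1)$ if $w_2=\infty$. Then $\psi-\ell$ is nonpositive on the interval and nonnegative outside it. Since $\mathsf E\ell(W)=\mathsf E\ell(W')$,

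$$
\mathsf E\psi(W)-\mathsf E\psi(W')=\mathsf E(\psi-\ell)(W)-\mathsf E(\psi-\ell)(W')\le0 .
$$

By (9), $\Lambda(\delta)\ge\Lambda(0)$. For $\delta<0$, the same argument with $W$ and $W'$ exchanged gives $\Lambda(\delta)\le\Lambda(0)$.

**Step 4: integration.** Put $\beta=(\alpha-\Lambda(0))J(0)$. The derivative (8) is at most $\beta Z'(\delta)$ for $\delta>0$, and at least $\beta Z'(\delta)$ for $\delta<0$. Integrating from 0 to $\delta$ proves the inequality. If $s=0$ and $d\ge2$, then $\beta=\alpha-\Lambda(0)<\alpha$. ∎

Let $D=x\cdot\nabla$ and $\mathcal L=\Delta+D+\varepsilon D^2$.

**Lemma 3.** *$\mathcal LM=0$.*

*Proof.* Put $\varphi(z)=f(|z|)$ and $T\varphi=\operatorname{div}(z\varphi)$. Since $C$ is invariant under dilations,

$$
\int_C\varphi(e^\tau x-\theta)\,d\theta=\int_Ce^{d\tau}\varphi\big(e^\tau(x-\theta)\big)\,d\theta .
$$

Differentiate once and twice at $\tau=0$. This is legitimate because $T\varphi$, $T^2\varphi$ and the first two derivatives of $\varphi$ are integrable. It shows that applying $D^j$ to $M$ amounts to replacing $\varphi$ by $T^j\varphi$ in its numerator, for $j=1,2$. It remains to note that

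$$
\Delta\varphi+T\varphi+\varepsilon T^2\varphi=\operatorname{div}\big(\nabla\varphi+z\varphi+\varepsilon z\,T\varphi\big).
$$

With $r=|z|$, the vector field on the right is

$$
z\left[(1+\varepsilon r^2)\frac{f'(r)}r+(1+d\varepsilon)f(r)\right],
$$

which vanishes by (4). ∎

The last lemma resembles the randomized Markov inequality of Ramdas and Manole (2023), in which a uniform variable is compared with an independent nonnegative one. Here the two variables are dependent, and the differential equation takes the place of independence.

**Lemma 4.** *Let $h\ge0$ be smooth on $\mathbb R^d$, with $\mathcal Lh=0$. Then the mean of $h$ on every sphere centred at 0 is $h(0)$, and*

$$
\Pr\big(S(|X|)\le h(X)\big)\le h(0).
$$

*Proof.* For smooth convex $\psi$,

$$
\mathcal L\,\psi(h)=\psi''(h)\big(|\nabla h|^2+\varepsilon(Dh)^2\big)\ge0 .
$$

Let $U$ be uniform on the unit sphere, and put $m(t)=\mathsf E\,\psi(h(tU))$. Since $\mathcal L$ commutes with orthogonal transformations,

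$$
(1+\varepsilon t^2)\,m''(t)+\left(\frac{d-1}t+(1+\varepsilon)t\right)m'(t)\ge0\qquad(t>0).
$$

This says that $(vm')'\ge0$ for a positive integrating factor $v$ with $v(t)\sim t^{d-1}$ at 0. The function $m$ is smooth and even, so $m'(0)=0$, and therefore $m'\ge0$.

Taking $\psi(a)=\pm a$ gives $\mathsf Eh(tU)=h(0)$. Approximating $\psi(a)=(a-y)_+$ uniformly by smooth convex functions shows that

$$
t\mapsto\mathsf E\big(h(tU)-y\big)_+\quad\text{is nondecreasing for every }y. \tag{10}
$$

Let $\tau=S^{-1}$, a decreasing function on $(0,1)$. The variable $S(|X|)$ is uniform and independent of $X/|X|$. The probability to be bounded is therefore $\int_0^1P(y)\,dy$, where

$$
P(y)=\Pr\big(h(\tau(y)U)\ge y\big).
$$

Put $G(y)=\mathsf E\big(h(\tau(y)U)-y\big)_+$, which lies in $[0,h(0)]$. For $0<\xi<y<1$, using (10) in the second inequality,

$$
\xi P(y)\le\mathsf E\big(h(\tau(y)U)-y+\xi\big)_+-G(y)\le G(y-\xi)-G(y).
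$$

Integration gives

$$
\xi\int_\xi^1P(y)\,dy\le\int_0^\xi G(y)\,dy\le\xi\,h(0).
$$

Divide by $\xi$ and let $\xi\to0$. ∎

*Proof of Theorem 2.* Put $h(x)=A(t_0)+\beta(M(x)-1)$. Given $x$, choose $\delta$ with $Z(\delta)=M(x)$. Lemmas 1 and 2 give

$$
0\le A(\rho(x))\le A(t(\delta))\le h(x).
$$

Consequently

$$
|x|^2\ge\rho(x)^2+s\quad\Longrightarrow\quad S(|x|)\le A(\rho(x))\le h(x). \tag{11}
$$

By Lemma 3, $\mathcal Lh=0$. Lemma 4 then bounds the probability of the left side of (11) by $h(0)=A(t_0)$, which is the claimed inequality.

Now let $s=0$ and $C\ne\mathbb R^d$. The event in question is $\{\Pi_x(|\theta-x|\le|x|)\ge1-\alpha\}$.

If $d=1$, we may take $C=[0,\infty)$. With $F$ the distribution function of $X$, the event is $\{x>0:\ 1-F(x)\le\alpha F(x)\}$. Its probability is $\alpha/(1+\alpha)<\alpha$.

If $d\ge2$, then $h\ge\alpha-\beta>0$. Choose $x\ne0$ with $x\cdot\theta\le0$ for all $\theta\in C$, and scale it so that $S(|x|)<\alpha-\beta$. The continuous function $x\mapsto\Pi_x(|\theta-x|\le|x|)$ vanishes at this point. On a neighbourhood of it, $S(|x|)\le h(x)$ holds while the left side of (11) fails. The inequality is therefore strict. ∎

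## Appendix 3: Proof of Theorem 1 and Corollaries 1, 2

*Proof of Theorem 1 and Corollary 1.* The map $x\mapsto\Sigma^{-1/2}(x-\theta_0)$ reduces the problem to $\theta_0=0$ and $\Sigma=I$, with a uniform prior on another closed convex cone. The component of $x$ orthogonal to the span of this cone cancels from both the LR and the posterior. We may thus assume that $C$ has nonempty interior in $\mathbb R^d$.

With $s=-2\log\zeta$,

$$
\mathrm{PLR}(x,\zeta)=\Pi_x\big(|\theta-x|^2\le|x|^2-s\big).
$$

This is at least $1-\alpha$ exactly when $|x|^2\ge\rho(x)^2+s$. Since $t_0^2=F_d^{-1}(1-\alpha)$, Theorem 2 with $\nu=\infty$ gives (3). For $\zeta=1$, the inequality is strict if $C\ne\mathbb R^d$, and is an equality by (2) otherwise. ∎

*Proof of Corollary 2.* Let $y_L$ and $x$ be the projections of $y$ on $L$ and on the span of $C$. Put $R=|y-y_L-x|$, which is positive almost surely, and $\nu=n-\dim L-d$. Then

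$$
|y-\eta-\theta|^2=|y_L-\eta|^2+|x-\theta|^2+R^2 .
$$

As $q$ is strictly decreasing, the event defining the PLR is $|x-\theta|\le|x|$.

Integrating the likelihood against $d\sigma/\sigma$ gives a constant times $|y-\eta-\theta|^{-n}$. Integrating next over $\eta$ shows that the posterior density of $\theta$ is proportional to

$$
\big(R^2+|x-\theta|^2\big)^{-(d+\nu)/2}\,\mathbf 1_C(\theta).
$$

Put $x'=\sqrt\nu\,x/R$ and $\theta'=\sqrt\nu\,\theta/R$. Because $C$ is a cone, $\theta'$ has the law $\Pi_{x'}$ of Appendix 1. Hence $\mathrm{PLR}(y,1)\ge1-\alpha$ exactly when $|x'|\ge\rho(x')$.

Under $\theta=0$, the vector $x'$ depends only on $e/|e|$, which is uniform on the sphere. It therefore has the same law as under Gaussian errors, namely the Student density proportional to $f(|x'|)$. Theorem 2 with $s=0$ gives the inequality and its strictness. For a subspace, $\rho\equiv t_0$ gives equality. ∎

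## Appendix 4: Proof of Remark 1

After the reduction of Appendix 3, a dilation of $\theta$ gives

$$
\frac1{\mathrm{FBF}_b(x)}=b^{d/2}e^{(1-b)|x|^2/2}\,\frac{M(x)}{M(\sqrt b\,x)} .
$$

Its null expectation is $\mathsf E[M(\lambda X)/M(X)]$, where $\lambda=b^{-1/2}>1$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $M$ is log-concave. Hence

$$
M(\lambda x)\,M(0)\le M(x)\,M\big((\lambda-1)x\big).
$$

The expectation is thus at most $\mathsf EM((\lambda-1)X)$, which equals 1 by Lemmas 3 and 4. ∎

## Appendix 5: Proof of Propositions 1, 2

*Proof of Proposition 1.* Let $Q(x)=1-\mathrm{PLR}(x,1)$, and let $N$ be a standard Gaussian vector. For a unit vector $u$ and $t>0$,

$$
\frac{Q(tu)}{S(t)}=\frac{\Pr\big(u+N/t\in C\ \big|\ |N|>t\big)}{\Pr(u+N/t\in C)} .
$$

Let $t\to\infty$. For $u\notin\partial C$, the denominator tends to $\mathbf 1_C(u)$. Conditionally on $|N|>t$, the vector $N/t$ converges in law to $V$. Since $d\ge2$, the direction of $u+V$ has a density on the sphere, positive exactly on the open hemisphere centred at $u$. So $u+V\notin\partial C$ almost surely, and the numerator tends to $w(u)$.

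Put $a_\alpha(u)=\Pr(Q(|N|u)\le\alpha)$, so that the size of the test is $\mathsf E\,a_\alpha(U)$. Fix $u\notin\partial C$.

If $w(u)=0$, then $C\cap\{\theta:\theta\cdot u>0\}$ has measure zero. In this case $u\notin C$, $Q(tu)=1$ for all $t$, and $a_\alpha(u)=0$.

If $w(u)>0$, then $S(t)/Q(tu)\to l:=\mathbf 1_C(u)/w(u)$. The function $Q$ is bounded away from zero on bounded sets. For any $\xi>0$ and all small $\alpha$, it follows that

$$
\{t:S(t)\le(l-\xi)\alpha\}\subset\{t:Q(tu)\le\alpha\}\subset\{t:S(t)\le(l+\xi)\alpha\}.
$$

As $S(|N|)$ is uniform, $a_\alpha(u)/\alpha\to l$.

Fatou's lemma now gives the lower bound, and $\kappa(C)\ge\Pr(U\in C)>0$. If $C$ is convex, (11) with $s=0$ and $\beta\le\alpha$ gives

$$
a_\alpha(u)\le\sup h\le\frac{\alpha}{\Pr(N\in C)} .
$$

Dominated convergence then gives the limit. ∎

*Proof of Proposition 2.* Let $\phi$ be the standard normal density. Given $x$, the coordinates $\theta_i$ are independent truncated normal variables, with

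$$
\mathsf E\big[(\theta_i-x_i)^2\mid x\big]=1-\frac{x_i\,\phi(x_i)}{\Phi(x_i)} .
$$

Define the continuous function

$$
c(\mu)=\int_{\mathbb R}\frac{x\,\phi(x)}{\Phi(x)}\,\phi(x-\mu)\,dx .
$$

Since $\phi/\Phi$ is strictly decreasing, $c(0)<0$. Since $\int_0^\infty\phi(x-\mu)\,d\mu=\Phi(x)$, Fubini's theorem gives

$$
\int_0^\infty c(\mu)\,d\mu=\int_{\mathbb R} x\,\phi(x)\,dx=0 .
$$

Hence $c(\mu)>0$ for some $\mu>0$.

For this $\mu$, draw $X$ under $\theta_0$ and then $\theta$ from the posterior. The pairs $(X_i,\theta_i)$ are independent and identically distributed. By the law of large numbers,

$$
\frac2d\log\mathrm{LR}(X,\theta)=\frac1d\sum_{i=1}^d\big[(\theta_i-X_i)^2-(\mu-X_i)^2\big]\longrightarrow-c(\mu)<0
$$

in probability. Therefore $\mathsf E\,\mathrm{PLR}(X,\zeta)=\Pr(\mathrm{LR}(X,\theta)\le\zeta)\to1$. As the PLR is at most 1, it converges to 1 in probability. ∎
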